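# The Continuous-Time Limit of Finite Idempotent Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idempotent methods for stochastic control bound the value function from above by a minimum of $K$ quadratics at each of $N$ time steps. We find the limit, as $N\to\infty$, of the best bound that can be certified in this way through the one-step dynamic programming inequality. The quadratics may be chosen in any manner. We treat switched linear dynamics with state-independent noise and quadratic costs, and also Lipschitz dynamics with costs of linear growth. In state dimension $n$, suppose that $N^{d/2}\ll K\ll N^{(d+1)/2}$ for an integer $0\le d\le n$. Then the limit is the unique viscosity solution, in a natural growth class, of an explicit nonlocal equation. In this equation $d$ directions of the noise are Gaussian, and the others enter through a worst-case bound based on two moments. The limit is the true value once $d$ reaches the rank of the noise, and an explicit example shows that all $n+1$ limits can differ. The borderline orders $K\asymp N^{d/2}$ are not resolved.

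## I. Introduction

Max-plus and min-plus (idempotent) methods avoid a spatial grid by writing the value function of a control problem as a pointwise maximum or minimum of quadratic forms [11]. Kaise and McEneaney [9] carried this approach over to controlled diffusions. They discretize time with $N$ steps and use the min-plus distributive property to move an infimum through the expectation. For switched linear-quadratic data, this expresses the discrete-time value as an infimum of quadratics. That value converges to the solution $V$ of the Hamilton-Jacobi-Bellman (HJB) equation. However, the index set is a continuum after one step, so a computation must project onto some number $K$ of terms at every step [9], [12]. The paper [9] closes by asking for estimates of the time-discretization error and the projection error.

These two errors interact, since a finer time step means more projections. Gaubert, McEneaney and Qu [7] showed that a single projection of a smooth, nondegenerate function onto quadratics with a common Hessian costs about $K^{-2/n}$. For deterministic problems, Qu [13] showed how small the error of each projection should be in order to preserve the convergence rate. Adding up one-step errors suggests the condition $K\gg N^{n/2}$. This does not tell us whether the errors really accumulate, whether a better choice of quadratics could avoid them, or what is computed when the condition fails. In high dimension, it will fail for any affordable $K$.

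Here we answer these questions for all methods that retain the one-step dynamic programming inequality, under (A1)–(A4) below. This includes every rule for discarding terms, and every rule that refits new quadratics from above. There are functions
$$U_0\ge U_1\ge\cdots\ge U_n=V$$
such that the best $K$-term bound converges to $U_d$ when $N^{d/2}\ll K\ll N^{(d+1)/2}$. Thus additional terms bring no gain in the limit until their number reaches the next half-integer power of $N$. The function $U_d$ solves an equation in which the Hessian is used in only $d$ noise directions. In the other directions it is replaced by the curvature of the best *global* quadratic majorant. For invertible noise and smooth $V$, we obtain an exact geometric test for $U_d=V$.

The main step is the lower bound. It rests on a rigidity theorem for Lipschitz maps, which says that a map agreeing mostly with few affine maps must follow them along subspaces of small codimension. Its proof uses Dorronsoro's estimate [6] and a stopping-time construction in the spirit of Jones [8] (see also [2]). The limit is identified by half-relaxed limits, Perron's method and comparison [3], [5]. When terms are only discarded, their indices form a finite-state machine reading the noise, and the need for polynomially many states recalls the coin problem [4]. General expansions need not have that structure, and we do not use it. Regression-based methods such as [1] need not preserve the one-step inequality, and are outside our scope.

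## II. Problem Definition and Limit Equations

Let $B$ be a $\nu$-dimensional Brownian motion. The control $a=(u,m)$ takes values in $\mathcal A\doteq U\times\mathcal M$. The dynamics and the value function are
$$d\xi_s=f(\xi_s,a_s)\,ds+\sigma(\xi_s,a_s)\,dB_s,\qquad \xi_t=x\in\mathbb R^n,$$
$$V(t,x)\doteq\inf_{a_\cdot}\mathbf E\Big\{\int_t^T l(\xi_s,a_s)\,ds+\Psi(\xi_T)\Big\},$$
where the infimum is over progressively measurable controls. The letter $C$ denotes constants that may change from line to line. The first three assumptions are those of [9].

(A1) $U$ is a compact subset of a Euclidean space, and $\mathcal M$ is a finite set of integers.

(A2) For all $x,x'\in\mathbb R^n$ and $a,a'\in\mathcal A$,
$$|f(x,a)-f(x',a')|+\|\sigma(x,a)-\sigma(x',a')\|\le C|x-x'|+C(1+|x|+|x'|)|a-a'|,$$
$$|l(x,a)-l(x',a')|\le C(1+|x|+|x'|)|x-x'|+C(1+|x|^2+|x'|^2)|a-a'|.$$

(A3) $|\Psi(x)-\Psi(x')|\le C(1+|x|+|x'|)|x-x'|$.

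(A4) One of the following holds.

- (a) $f=A^mx+b^m(u)$, $\sigma=\sigma^m(u)$ and $l=l^m(x)+c^m(u)$ with $l^m$ quadratic, and $\Psi$ is an infimum of quadratics with bounded coefficients.
- (b) $|l(x,a)|+|\Psi(x)|\le C(1+|x|)$.

A *quadratic* is any polynomial of degree at most two. Case (a) contains the class of [9, Section V].

Let $\Delta=T/N$ and $t_k=k\Delta$, and define
$$F\phi(x)\doteq\inf_{a\in\mathcal A}\big\{l(x,a)\Delta+\mathbf E\,\phi\big(x+f(x,a)\Delta+\sigma(x,a)B_\Delta\big)\big\},$$
$$\mathcal H(x,p,X)\doteq\min_{a\in\mathcal A}\big\{f\cdot p+l+\tfrac12\operatorname{tr}(\sigma^TX\sigma)\big\}.$$
We recall the following from [9, Proposition 2.1 and Theorem 2.3]. The functions $V^N(t_k,\cdot)\doteq F^{N-k}\Psi$ satisfy $|V^N|\le C(1+|x|^2)$ and converge locally uniformly to $V$. The function $V$ is a viscosity solution of $\partial_tV+\mathcal H(x,DV,D^2V)=0$, and
$$|V(t,x)-V(t',x')|\le C(1+|x|+|x'|)|x-x'|+C(1+|x|^2)|t-t'|^{1/2}.\tag{1}$$

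A *$K$-term scheme* is a sequence $v_0,\dots,v_N$, each a minimum of at most $K$ quadratics, such that
$$v_N\ge\Psi,\qquad v_k\ge Fv_{k+1}\quad\text{on }\mathbb R^n,\quad 0\le k<N.\tag{2}$$
Since $F$ is monotone, $v_k\ge V^N(t_k,\cdot)$, and the minimum of two schemes is a scheme. The best bound available with $K$ terms is
$$U^{N,K}(t_k,x)\doteq\inf\{v_k(x)\mid v\text{ is a $K$-term scheme}\}.$$
For a sequence of schemes $v^N$, we write $v_*(t,x)$ and $v^*(t,x)$ for the lower and upper limits of $v^N_k(y)$ as $N\to\infty$ and $(t_k,y)\to(t,x)$.

Let $\mathcal P_d$ be the set of orthogonal projections on $\mathbb R^\nu$ of rank at most $d$. The limit equation is
$$\partial_tv+\min_{a\in\mathcal A,\,P\in\mathcal P_d}\Big\{f\cdot Dv+l+\tfrac12\operatorname{tr}(P\sigma^TD^2v\,\sigma)+\mathcal N[v]\big(\sigma(I-P)\big)\Big\}=0,\tag{3}$$
where
$$\mathcal N[v](\Gamma)\doteq\inf\Big\{\tfrac12\operatorname{tr}R\ \Big|\ v(t,x+\Gamma z)\le v(t,x)+Dv\cdot\Gamma z+\tfrac12z^TRz\quad\forall z\in\mathbb R^\nu\Big\}.$$
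Note that $h\,\mathcal N[v](\Gamma)$ bounds $\mathbf E\,v(t,x+\Gamma z)-v(t,x)$ for *every* centered random vector $z$ with covariance $hI$. It is a moment bound of the type used by Scarf [14].

We now give the precise meaning of (3). A *subjet* of $v$ at $(t,x)$ is a triple $(\alpha,p,X)$ such that, for $t'\in[0,T]$,
$$v(t',x+\xi)\ge v(t,x)+\alpha(t'-t)+p\cdot\xi+\tfrac12\xi^TX\xi+o(|t'-t|+|\xi|^2).$$
A *superjet* satisfies the reverse inequality. Given such a jet, let $a\in\mathcal A$, $P\in\mathcal P_d$ and $\Gamma=\sigma(x,a)(I-P)$, and let $R$ be symmetric. We call $(a,P,R)$ *admissible* if
$$R\succeq\Gamma^TX\Gamma,\qquad v(t,x+\Gamma z)\le v(t,x)+p\cdot\Gamma z+\tfrac12z^TRz\quad\forall z.\tag{4}$$
Its *residual* is
$$\mathcal G\doteq\alpha+f(x,a)\cdot p+l(x,a)+\tfrac12\operatorname{tr}(P\sigma^TX\sigma)+\tfrac12\operatorname{tr}R.$$
A lower semicontinuous $v$ is a *supersolution* if, at each subjet with $0\le t<T$, some admissible triple has $\mathcal G\le0$. An upper semicontinuous $v$ is a *subsolution* if, at each superjet with $0\le t<T$, every admissible triple has $\mathcal G\ge0$. A *solution* is both.

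**Theorem 2.1:** Suppose (A1)–(A4) hold, and let $0\le d\le n$.

1. Equation (3) has a unique solution $U_d$ with $U_d(T,\cdot)=\Psi$ and $U_d-V=o(|x|^2)$ as $|x|\to\infty$, uniformly in $t$. Moreover, $U_0\ge\cdots\ge U_n$, and $U_d=V$ whenever $d\ge\max_{x,a}\operatorname{rank}\sigma(x,a)$.
2. If $K_N/N^{(d+1)/2}\to0$, every sequence of $K_N$-term schemes satisfies $v_*\ge U_d$.
3. If $K_N/N^{d/2}\to\infty$, some sequence of $K_N$-term schemes converges locally uniformly to $U_d$.

Consequently, if both conditions on $K_N$ hold, then $U^{N,K_N}\to U_d$ locally uniformly.

The proof occupies Sections III–VI. We first record two elementary lemmas.

**Lemma 2.2:** Let $\psi\in C^3(\mathbb R^n)$, and suppose that $|x|$, $|D\psi(x)|$ and $\|D^2\psi\|_\infty$ are at most $c$. Let $\tau=L\Delta\le T$ with $L$ a positive integer. If $v$ is continuous, has quadratic growth, and satisfies $v\ge\psi-c'|\cdot-x|^4$, then
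$$F^Lv(x)\ge\psi(x)+\tau\mathcal H(x,D\psi(x),D^2\psi(x))-C(1+\|D^3\psi\|_\infty)\tau^{3/2}-Cc'\tau^2.$$
Here $C$ depends only on $c$ and the data. The corresponding upper bound holds if $v\le\psi+c'|\cdot-x|^4$.

*Proof:* $F^Lv(x)$ is the value of an $L$-step problem for the Euler chain $x_j$ started at $x$. Uniformly over adapted controls $a_j$, one has $\mathbf E|x_j-x|^4\le C\tau^2$. By (A2), the mean and the second moment of $x_L-x$ are
$$\mathbf E\sum_jf(x,a_j)\Delta+O(\tau^{3/2}),\qquad \mathbf E\sum_j\sigma\sigma^T(x,a_j)\Delta+O(\tau^{3/2}).$$
The expected running cost is $\mathbf E\sum_jl(x,a_j)\Delta+O(\tau^{3/2})$. Expand $\psi$ about $x$. The leading term is minimized by a constant control, which gives both bounds. ∎

**Lemma 2.3:**

1. For each quadratic $q\ge\Psi$, there are one-term schemes with $v_k\le q+C_q(T-t_k)(1+|x|^2)$.
2. For each $\eta>0$, there are $K_\eta$ and $C_\eta$ such that, for all large $N$, some $K_\eta$-term scheme satisfies $v_k\le V(t_k,\cdot)+\eta|x|^2+C_\eta$.
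3. For all large $\Lambda$ and every $K$-term scheme $v$, there is a $K$-term scheme $\tilde v\le v+C\Lambda^{-1}(1+|x|^2)$ whose terms have Hessians at most $C\Lambda I$.

*Proof:* Let $x^+,y^+$ be Euler steps from $x,y$ with the same control and noise. For some $C_0$,
$$\mathbf E(1+|x^+|^2)\le(1+C_0\Delta)(1+|x|^2),\qquad \mathbf E|x^+-y^+|^2\le(1+C_0\Delta)|x-y|^2.$$
The numbers $\gamma_k\doteq e^{(C_0+1)(T-t_k)}$ satisfy $\gamma_k\ge(1+C_0\Delta)\gamma_{k+1}+\Delta$. For part 1, take $q+C(\gamma_k-1)(1+|x|^2)$ with $C$ large.

For part 2 in case (A4)(b), take $\gamma_k(\eta'|x|^2+C_{\eta'})$ with $\eta'$ small, and note that $|V|\le C(1+|x|)$.

In case (A4)(a), let $V^\infty$ be the deterministic value obtained by deleting $b^m$, $\sigma^m$ and all cost terms of degree less than two. These deletions change each trajectory by $O(1)$ in $L^2$, so $|V-V^\infty|\le C(1+|x|)$. The function $V^\infty$ is homogeneous of degree two, and it is continuous by (1). By compactness of $[0,T]\times\{|x|=1\}$, it is attained to within $\eta|x|^2/3$ by finitely many pairs, each consisting of a deterministic piecewise constant control and a terminal quadratic. The Euler cost of each pair in the original problem is a one-term scheme, and its coefficients converge uniformly in time as $N\to\infty$. Take the minimum of these schemes.

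For part 3, set
$$\tilde v_k(x)\doteq\inf_y\{v_k(y)+\Lambda\gamma_k|x-y|^2\}+C\Lambda^{-1}\gamma_k(1+|x|^2).$$
Each term of $v_k$ is at least $-C(1+|x|^2)$. For large $\Lambda$, its inf-convolution is therefore a quadratic with Hessian at most $2\Lambda\gamma_kI$. By (A2),
$$l(x,a)\le l(y,a)+\Lambda|x-y|^2+C\Lambda^{-1}(1+|x|^2),$$
and by (A3) the same holds for $\Psi$. This gives $\tilde v_N\ge\Psi$. For each $y$, use at $x$ a control that is optimal for $Fv_{k+1}(y)$. The inequalities above then give $F\tilde v_{k+1}\le\tilde v_k$. ∎

## III. A Rigidity Property of Lipschitz Maps

The important feature of the next theorem is that the set $Z$ does not depend on the affine map $h$. This will allow us to sum over all the terms of an expansion.

**Theorem 3.1:** Let $g:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, let $0\le d<n$, and let $0<\varepsilon<1$. There is a set $Z\subset[0,1]^n$ of measure at least $1-\varepsilon$ with the following property. Given an affine map $h$ and $0<\delta\le1/2$, call $x$ *flat* if there are $r\in[\delta,1]$ and a subspace $E$ of dimension $n-d$ such that
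$$|g(x+z)-h(x+z)|\le\varepsilon r\qquad\forall z\in E,\ |z|\le r.$$
Then the set
$$G\doteq\{x\in Z\mid g(x)=h(x),\ x\text{ is not flat}\}$$
has outer measure at most $C(n,\varepsilon)\,\delta^{d+1}$.

*Proof:* Say that a matrix $Y$ is a *$\kappa$-fit at $(x,r)$* if
$$|g(y)-g(y')-Y(y-y')|\le\kappa r\qquad\forall y,y'\in\overline B_r(x).$$
Fix $\kappa=\varepsilon/64$. An interval $[r',r]\subset(0,1]$ is a *change at $x$* if no matrix is a $\kappa$-fit at both $(x,r)$ and $(x,r')$. Changes $[r'_i,r_i]$ are *separated* if $r_{i+1}\le r_i'/2$ for each $i$.

*Step 1: Most points have few separated changes.* Subtract a constant from $g$ and cut it off outside a fixed ball containing $[-1,2]^n$. Let $\phi_r$ be the Gaussian kernel of scale $r$, and put
$$e_r(x,z)\doteq r^{-1}[g(x+rz)-g(x)]-(Dg*\phi_r)(x)z,\qquad |z|\le1.$$
As an operator on $g$, this has Fourier multiplier bounded by $Cr^{-1}\min(r^2|\xi|^2,1)$. Plancherel's theorem gives Dorronsoro's estimate
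$$\sum_{j\ge0}\int_{\mathbb R^n}\int_{|z|\le1}|e_{2^{-j}}(x,z)|^2\,dz\,dx\le C\|Dg\|_2^2\le C.$$
Let $\kappa'>0$ be small, and call $j$ *bad at $x$* if there is no $\kappa'$-fit at $(x,2^{-j})$. Since $e_r(x,\cdot)$ is $C$-Lipschitz, the inner integral is at least $c\kappa'^{\,n+2}$ for bad $j$. Hence the number of bad indices has mean at most $C(n,\kappa')$ over $[0,1]^n$.

Let $Y_j(x)$ be the average of $Dg$ over the dyadic cube of side $2^{-j-n}$ containing $x$. This is a bounded martingale. Stop it each time it has moved by more than $\kappa'/2$ since the previous stop. By orthogonality of increments, the mean number of stops is at most $C/\kappa'^2$. The number of stops bounds the number of disjoint intervals $[j,j']$ with $|Y_j-Y_{j'}|>\kappa'$.

Suppose $Y$ is a $\kappa'$-fit at $(x,2^{-j})$. Integrating $Dg$ along the coordinate directions of the cube gives $|Y_j(x)-Y|\le C\kappa'$. Therefore $Y_j(x)$ is a $C\kappa'$-fit at $(x,r)$ for $2^{-j-1}<r\le2^{-j}$.

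Take $\kappa'$ to be a sufficiently small multiple of $\kappa$. Each change then produces either a bad index at one of its ends, or a martingale increment larger than $\kappa'$. For separated changes, these indices are distinct and these increments are disjoint. By Markov's inequality, there are $J=J(n,\varepsilon)$ and $Z$ with $|Z|\ge1-\varepsilon$ such that no point of $Z$ has $J$ separated changes.

*Step 2: One covering step.* Let $A$ be the linear part of $h$, and set $s=n-d-1$. Suppose a nonempty set $G'\subset G$ has diameter at most $R$, where $\delta\le R\le1/2$. We claim that $G'$ is covered by balls $\overline B_{r_i}(x_i)$ with
$$\delta\le r_i\le R,\qquad \sum_ir_i^s\le(5R)^s,\tag{5}$$
and that, whenever $r_i\ge2\delta$, the interval $[2r_i,2R]$ is a change at each point of $G'\cap\overline B_{r_i}(x_i)$.

If no $x\in G'$ has a $\kappa$-fit at $(x,2R)$, one ball of radius $R$ suffices. Otherwise, let $Y$ be such a fit at $x_0\in G'$. Then $Y$ is a $2\kappa$-fit at $(x,R)$ for every $x\in G'$. Since $x_0$ is not flat, the $(d+1)$st largest singular value of $Y-A$ exceeds $\varepsilon/2$. Thus there is an orthogonal projection $\pi$ of rank $s$ with
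$$|(Y-A)z|\ge\tfrac\varepsilon2|z-\pi z|\qquad\forall z.\tag{6}$$

For $x\in G'$, let $r(x)$ be the least number $2^{-j}R\ge\delta$ such that $Y$ is an $8\kappa$-fit at $(x,2^{-i}R)$ for all $0\le i\le j$. Suppose $x'\in G'$ and $|x-x'|\ge r(x)$. Since $g=h$ at both points,
$$|(Y-A)(x-x')|\le16\kappa|x-x'|=\tfrac\varepsilon4|x-x'|,$$
which by (6) gives
$$|\pi(x-x')|\ge\tfrac12|x-x'|.\tag{7}$$

Select points $x_i\in G'$ greedily, in decreasing order of $r_i\doteq r(x_i)$, so that the balls $\overline B_{r_i}(x_i)$ cover $G'$ and $|x_i-x_j|\ge\max(r_i,r_j)$ for $i\ne j$. By (7), the $s$-dimensional open balls of radii $r_i/4$ about the points $\pi x_i$ are disjoint. Comparing volumes gives (5). If $s=0$, then (7) shows that only one point is selected, and (5) holds again.

Now let $r_i\ge2\delta$ and $x\in G'\cap\overline B_{r_i}(x_i)$. Suppose some $Y'$ were a $\kappa$-fit at both $(x,2R)$ and $(x,2r_i)$. Comparing $Y$ and $Y'$ on diameters of $\overline B_R(x)$ gives $\|Y-Y'\|\le2\kappa$. The error of $Y$ on $\overline B_{r_i/2}(x_i)\subset\overline B_{2r_i}(x)$ is then at most $4\kappa r_i$. So $Y$ is an $8\kappa$-fit at $(x_i,r_i/2)$, contrary to the definition of $r_i$. This proves the claim.

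*Step 3: Iteration.* Split $G$ into $C(n)$ pieces of diameter at most $R=1/2$, and apply Step 2 to each. Split each resulting set into $C(n)$ pieces of diameter at most $R'=r_i/2$. Repeat on the pieces with $R'\ge\delta$, and set the others aside.

Each round multiplies $\sum R^s$ by at most $C(n)$. A point that has not been set aside after $j$ rounds has $j$ separated changes, so the process ends within $J$ rounds. All final pieces have $R<\delta$, and hence
$$|G|\le C\sum R^n\le C\delta^{d+1}\sum R^s\le C(n)^{J+2}\delta^{d+1}.\qquad∎$$

We will apply the theorem to the gradient of a Lasry-Lions regularization [10].

**Lemma 3.2:** Let $u:\mathbb R^n\to\mathbb R$ be convex and $\rho$-Lipschitz, and let $M>2\rho/b$. There is a function $\tilde u\ge u$ with $M$-Lipschitz gradient such that $\tilde u=u$ on a subset of $[0,b]^n$ of measure at least $(b-2\rho/M)^n$.

*Proof:* The function $u^M(y)\doteq\max_z\{u(y+z)-\frac M2|z|^2\}$ is convex. Its Moreau envelope $\tilde u(p)\doteq\min_y\{u^M(y)+\frac M2|p-y|^2\}$ has $M$-Lipschitz gradient and majorizes $u$. If $p=y+z$ attains $u^M(y)$, then $\tilde u(p)=u(p)$. At such a point a paraboloid touches $u$ from above, so $Du(p)=M(p-y)$ and $|p-y|\le\rho/M$.

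Take two such points $p,p'$, with gradients $g,g'$. At $p'+(g-g')/M$, compare the tangent plane from $p$ with the paraboloid from $p'$. Adding the symmetric inequality gives $|g-g'|^2\le M(g-g')\cdot(p-p')$. Hence the map $p\mapsto y=p-g/M$ is nonexpansive, and so it does not increase measure. The image of the contact points in $[0,b]^n$ contains $[\rho/M,b-\rho/M]^n$. ∎

## IV. Expansions with Few Terms

We now show that a scheme with few terms cannot use the concavity of its kinks in more than $d$ directions.

**Proposition 4.1:** Let $d<n$ and $K_N/N^{(d+1)/2}\to0$. Let $v^N$ be $K_N$-term schemes with $v^N_k\le C(1+|x|^2)$, all of whose terms have Hessians at most $\Lambda I$. Then $v_*$ is a supersolution of (3).

*Proof:* Let $(\alpha_0,p_0,X_0)$ be a subjet of $v_*$ at $(\hat t,\hat x)$, with $\hat t<T$. We translate coordinates so that $\hat x=0$. Let $\mathcal Q$ be the set of symmetric matrices $Q\preceq\Lambda I$ such that
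$$v_*(\hat t,y)\le v_*(\hat t,0)+p_0\cdot y+\tfrac12y^TQy\qquad\forall y.$$
Its elements satisfy $Q\succeq X_0$, so $\mathcal Q$ is compact. Fix $\kappa>0$, and put $\alpha=\alpha_0-\kappa$ and $X=X_0-\kappa I$. With the coefficients evaluated at $0$, define
$$\Theta(Q)\doteq\alpha+\min_{a,\,P\in\mathcal P_d}\Big\{f\cdot p_0+l+\tfrac12\operatorname{tr}(P\sigma^TX\sigma)+\tfrac12\operatorname{tr}\big((I-P)\sigma^TQ\sigma\big)\Big\}.$$
It suffices to find $Q\in\mathcal Q$ with $\Theta(Q)\le0$. Indeed, we may then let $\kappa\to0$, use compactness, and take $R=\Gamma^TQ\Gamma$ in (4).

Suppose there is no such $Q$. Then there are $\theta,c_0>0$ and an open set $\mathcal Q'\supset\mathcal Q$, possibly empty, on which
$$\Theta(Q)\ge3\theta,\qquad \tfrac\kappa2I\preceq Q-X\preceq c_0I.\tag{8}$$

*Step 1: Localization.* Let
$$\varphi(t,y)\doteq v_*(\hat t,0)+\alpha(t-\hat t)+p_0\cdot y+\tfrac12y^TXy.$$
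There is $\omega>0$ with the following property for large $N$. If $|t_k-\hat t|\le\omega$, and a term $q$ of $v^N_k$ satisfies $q(y)\le\varphi(t_k,y)+\omega$ for some $|y|\le\omega$, then $D^2q\in\mathcal Q'$.

To see this, note that such terms have bounded coefficients, because $q\ge-C(1+|x|^2)$ and $D^2q\preceq\Lambda I$. Any limit of them as $\omega\to0$ and $N\to\infty$ majorizes $v_*(\hat t,\cdot)$ and touches it at $0$. Its gradient there is $p_0$, so its Hessian belongs to $\mathcal Q$.

Choose small $\rho,h\le\omega/2$ such that $\hat t+2h<T$ and $v_*-\varphi\ge\frac\kappa4|y|^2$ on $[\hat t,\hat t+h]\times\overline B_\rho$. Along a subsequence, there are points $(t_{k_0},x_N)\to(\hat t,0)$ with $v^N_{k_0}(x_N)\to v_*(\hat t,0)$. Put $k_1=k_0+\lfloor h/\Delta\rfloor$, and for $k_0\le k\le k_1$ define
$$m_k(p)\doteq\min_{|y|\le\rho}\{v_k^N(y)-\varphi(t_k,y)-p\cdot y\}.$$

Let $\mu=\min(\omega/2,\kappa\rho^2/32)$. We consider $p\in[0,b]^n$, where $b<1$ is small and in particular $\sqrt n\,b\rho\le\mu/2$. Uniformly for these $k$ and for $|y|\le\rho$, we have $v_k^N(y)-\varphi(t_k,y)\ge\frac\kappa4|y|^2-o(1)$. Consequently,
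$$m_{k_0}(p)\le o(1),\qquad m_{k_1}(p)\ge-nb^2/\kappa-o(1).\tag{9}$$
Further, if $m_k(p)\le\mu$, then every minimizer lies in $B_{\rho/2}$, and every term active there has Hessian in $\mathcal Q'$.

On $\overline B_\rho$, $v^N_k$ majorizes $\varphi(t_k,y)+p\cdot y+\min(m_k(p),\mu)$. Recall that $v^N_{k-L}\ge F^Lv^N_k$. If $m_{k-L}(p)\le\mu$, we may apply Lemma 2.2 at a minimizer for $m_{k-L}(p)$, with $c'$ depending on $\rho$. In all cases we obtain
$$m_{k-L}(p)\ge\min(m_k(p),\mu)-C_1L\Delta,\tag{10}$$
where $C_1$ does not depend on $b$. We will improve this for most pairs $(k,p)$.

*Step 2: Use of the number of terms.* Choose $\delta_N$ with $\delta_N/\sqrt\Delta\to\infty$ and $K_N\delta_N^{d+1}\to0$. Fix $k$ and a small $\varepsilon>0$. The function $u=-m_k$ is convex and $\rho$-Lipschitz on $\mathbb R^n$. By Lemma 3.2, with $M$ large and independent of $N$ and $k$, we have $\tilde u=u$ outside a fraction $\varepsilon/3$ of $[0,b]^n$.

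Suppose that $\tilde u(p)=u(p)$ and $m_k(p)\le\mu$. Let $y$ be a minimizer, let $q$ be a term active at $y$, and set $S=D^2q-X$. Since $y$ is a subgradient of $u$ at $p$, we have $D\tilde u(p)=y$. Since $y$ is interior, $D(q-\varphi)(y)=p$. Thus $D\tilde u(p)=h_q(p)$, where $h_q$ is an affine map with linear part $S^{-1}$. There are at most $K_N$ such maps.

Apply Theorem 3.1 to $g(x)=D\tilde u(bx)/(Mb)$, with tolerance $\min(\varepsilon/3,\varepsilon/M)$ and $\delta=\delta_N/b$, and sum over these maps. For large $N$, we obtain an *exceptional set* occupying a fraction at most $\varepsilon$ of $[0,b]^n$, with the following property. If $p$ is not exceptional and $m_k(p)\le\mu$, there are $r\in[\delta_N,b]$ and an $(n-d)$-dimensional subspace $E$ such that $|D\tilde u-h_q|(p+z)\le\varepsilon r$ for $z\in E$, $|z|\le r$. Integrating, for these $z$,
$$u(p+z)\le\tilde u(p+z)\le u(p)+y\cdot z+\tfrac12z^TS^{-1}z+\varepsilon r^2.$$
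By the definition of $m_k(p+z)$, it follows that for all $|x|\le\rho$,
$$v_k^N(x)-\varphi(t_k,x)-p\cdot x\ge m_k(p)-\varepsilon r^2+\max_{z\in E,\,|z|\le r}\big\{z\cdot(x-y)-\tfrac12z^TS^{-1}z\big\}.\tag{11}$$

*Step 3: The gain.* Define the symmetric matrix $W$ by
$$\tfrac12\xi^TW\xi=\max_{z\in E}\{z\cdot\xi-\tfrac12z^TS^{-1}z\}.$$
The maximizer is $z=W\xi$. We have $0\preceq W\preceq S$, and $S-W$ vanishes on $S^{-1}E$, so it has rank at most $d$. For each $a$, let $P\in\mathcal P_d$ project onto the range of $\sigma^T(S-W)\sigma$. Then
$$\operatorname{tr}\big((I-P)\sigma^TS\sigma\big)=\operatorname{tr}\big((I-P)\sigma^TW\sigma\big)\le\operatorname{tr}(\sigma^TW\sigma),$$
which by (8) gives
$$\alpha+\mathcal H(0,p_0,X+W)\ge3\theta.\tag{12}$$

Write $\xi=x-y$, and note that $|W\xi|^2\le c_0\,\xi^TW\xi$. Taking $z$ to be a multiple of $W\xi$ shows that the maximum in (11) is at least $\min(\frac12\xi^TW\xi,\,2s_0r^2)$, where $s_0=1/(4c_0)$.

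Fix a smooth nondecreasing $\zeta$ with $\zeta(s)\le\min(s,2s_0)$, equal to $s$ for $s\le s_0$ and constant for $s\ge2s_0$. Set
$$\chi(x)\doteq r^2\zeta\big(\xi^TW\xi/(2r^2)\big),\qquad \psi(x)\doteq\varphi(t_k,x)+p\cdot x+m_k(p)-\varepsilon r^2+\chi(x).$$
Then $v_k^N\ge\psi$ on $\overline B_\rho$, and $|D^j\chi|\le Cr^{2-j}$ for $j=1,2,3$.

For a small $c_1\in(0,1)$, let $L=\lfloor c_1r^2/\Delta\rfloor$ and $\tau=L\Delta$. For large $N$, we have $c_1r^2/2\le\tau\le c_1r^2$. Suppose that $k-L\ge k_0$ and $m_{k-L}(p)\le\mu$, and let $x$ be a minimizer for $m_{k-L}(p)$. Lemma 2.2 gives
$$m_{k-L}(p)\ge m_k(p)+\chi(x)+\tau\big[\alpha+\mathcal H(x,D\psi(x),D^2\psi(x))\big]-\tau\big[C\sqrt{c_1}+C_\rho b^2+2\varepsilon/c_1\big].\tag{13}$$

If $\xi^TW\xi<2s_0r^2$, then $D^2\psi(x)=X+W$ and $D\psi(x)=p_0+O(\rho+b)$. By (12), the first bracket is at least $2\theta$ when $\rho$ and $b$ are small. Otherwise, the first bracket is at least $-C$, while $\chi(x)\ge s_0\tau/c_1\ge(C+2\theta)\tau$ for small $c_1$. The constants $C$ here do not depend on $c_1,\rho,b,\varepsilon$. Choosing these four parameters in that order, we can also make the second bracket at most $\theta$. Therefore,
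$$m_{k-L}(p)>\mu\qquad\text{or}\qquad m_{k-L}(p)\ge m_k(p)+\theta L\Delta.\tag{14}$$

*Step 4: Summation.* By averaging, some $p\in[0,b]^n$ is exceptional for at most a fraction $\varepsilon$ of the indices $k_0,\dots,k_1$. Fix this $p$ and descend from $k_1$ to $k_0$. Use (14) when $m_k(p)\le\mu$ and $p$ is not exceptional for $k$. Otherwise, use (10) with $L=1$. If a step would pass $k_0$, stop at $k_0$ using (10), at a loss of at most $C_1b^2$.

If the descent meets an index with $m_k(p)>\mu$, sum the inequalities from the last such index. Otherwise, sum them from $k_1$ and use (9). In both cases,
$$m_{k_0}(p)\ge\min\big\{\mu,\ \theta(h-\varepsilon h-b^2)-nb^2/\kappa\big\}-C_1(\varepsilon h+b^2)-o(1).$$
For small $b$ and $\varepsilon$, the right side has a positive limit. This contradicts (9). ∎

## V. Construction of Expansions

Let $\mathcal S_d$ be the class of sequences of schemes, defined for all large $N$, that have $O(N^{d/2})$ terms. This class is closed under finite minima. We define
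$$U_d\doteq\inf_{v\in\mathcal S_d}v^*.\tag{15}$$
This function is upper semicontinuous and nonincreasing in $d$. By Lemma 2.3,
$$V\le U_d\le V+o(|x|^2),\qquad U_d(T,\cdot)=\Psi.\tag{16}$$
For the last identity, note that by (A3), $\Psi$ is the infimum of its quadratic majorants.

**Proposition 5.1:** $U_d$ is a subsolution of (3).

*Proof:* Suppose that a superjet $(\alpha,p,X)$ at $(\hat t,\hat x)$, $\hat t<T$, has an admissible triple $(a,P,R)$ with residual $-3\theta<0$. Write $\hat U=U_d(\hat t,\hat x)$, $\xi=x-\hat x$ and $\sigma=\sigma(\hat x,a)$. Choose $\eta>0$ with $\eta(1+\operatorname{tr}\sigma^T\sigma)\le\theta$. For some $\rho>0$,
$$U_d(t,x)\le\hat U+\alpha(t-\hat t)+p\cdot\xi+\tfrac12\xi^TX\xi+\tfrac\eta2(|t-\hat t|+|\xi|^2)\quad\text{if }|\xi|,|t-\hat t|\le\rho.\tag{17}$$

We first extend $R$ to a majorant on the whole space. With $\Gamma^+$ denoting the pseudoinverse, let
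$$Q_M\doteq X+(\Gamma^+)^T(R-\Gamma^TX\Gamma)\Gamma^++M(I-\Gamma\Gamma^+),\qquad M\ge0.$$
By (4), we have $Q_M\succeq X$ and $\operatorname{tr}(\Gamma^TQ_M\Gamma)\le\operatorname{tr}R$. Also,
$$U_d(\hat t,x)\le\hat U+p\cdot\xi+\tfrac12\xi^TQ_0\xi\qquad\text{for }\xi\in\operatorname{range}\Gamma.\tag{18}$$
We claim that for large $M$ and small $h$,
$$U_d(t,x)\le\hat U+p\cdot\xi+\tfrac12\xi^TQ_M\xi+\tfrac\eta4|\xi|^2\quad\text{if }|\xi|\ge\rho,\ |t-\hat t|\le h.\tag{19}$$
Otherwise, take violations with $M_j\to\infty$ and times tending to $\hat t$. Quadratic growth gives $|\xi_j-\Gamma\Gamma^+\xi_j|=o(|\xi_j|)$. If $\xi_j$ has a convergent subsequence, upper semicontinuity contradicts (18). If $|\xi_j|\to\infty$, then (1) and (16) show that the left side of (19) differs from $U_d(\hat t,\hat x+\Gamma\Gamma^+\xi_j)$ by $o(|\xi_j|^2)$. This again contradicts (18).

Fix such a $Q=Q_M$, and set $S=Q-X$. Let $\Pi$ be the orthogonal projection onto the range of $S^{1/2}\sigma P$, and put
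$$Y\doteq X+S^{1/2}(I-\Pi)S^{1/2}.$$
Then $Y\succeq X$, and $Q-Y=A^TA$ for some $d\times n$ matrix $A$. Since $(I-\Pi)S^{1/2}\sigma=(I-\Pi)S^{1/2}\Gamma$,
$$\operatorname{tr}(\sigma^TY\sigma)\le\operatorname{tr}(\sigma^TX\sigma)+\operatorname{tr}(\Gamma^TS\Gamma)\le\operatorname{tr}(P\sigma^TX\sigma)+\operatorname{tr}R.\tag{20}$$

Consider the $d$-parameter family of quadratics in $x$,
$$q_s(t,x)\doteq\hat U-\varepsilon+\alpha(t-\hat t)+p\cdot\xi+\tfrac12\xi^TY\xi+\eta(|t-\hat t|+|\xi|^2)+\tfrac12|A\xi-s|^2,$$
and let $w\doteq\min\{q_s\mid s\in[-b,b]^d\}$. The last term of $q_s$ is nonnegative, and it is at least $\frac12|A\xi|^2-\sqrt d\,b|A\xi|$. Take $b$ and $h$ small, with $\hat t+h<T$. By (17) and (19),
$$w-U_d\ge\tfrac\eta2(|t-\hat t|+|\xi|^2)-\varepsilon\qquad\text{on the strip }|t-\hat t|\le h.$$

Let $O\doteq\{|t-\hat t|+|\xi|^2<4\varepsilon/\eta\}$. On the strip outside $O$, we have $w-U_d\ge\max(\varepsilon,\eta|\xi|^2/4)$. It follows that some $v\in\mathcal S_d$ satisfies $v^N_k\le w(t_k,\cdot)$ on the strip outside $O$, for all large $N$. Indeed, Lemma 2.3(2) provides this outside a large ball. On the remaining compact set, it follows from (15) and a finite covering.

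Let $w_k$ be the minimum of $q_s(t_k,\cdot)$ over a grid in $[-b,b]^d$ of mesh at most $c\sqrt\Delta$, where $dc^2\le\theta$. This requires $O(N^{d/2})$ terms. We have $w_k\ge w(t_k,\cdot)$ everywhere. On a ball about $\hat x$ that does not depend on $\varepsilon$, the function $w(t,\cdot)$ is a quadratic with Hessian $Y+2\eta I$, and $w_k\le w(t_k,\cdot)+\theta\Delta/2$.

Take $\varepsilon$ so small that $O$ lies well inside this ball and the strip. By (20) and the choice of $\eta$, we may also assume that $\alpha+\eta+\mathcal H(x,Dw,D^2w)\le-\theta$ on $O$. For large $N$, Lemma 2.2 then gives
$$Fw_{k+1}(x)\le w(t_k,x)-\theta\Delta/2+o(\Delta)\le w_k(x),\qquad(t_k,x)\in O.\tag{21}$$

Replace $v_k^N$ by $\min(v_k^N,w_k)$ on the strip. This lowers the function only in $O$, where (21) holds, so (2) is preserved. The new sequence belongs to $\mathcal S_d$, and its upper limit at $(\hat t,\hat x)$ is at most $\hat U-\varepsilon$. This contradicts (15). ∎

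## VI. Comparison and Convergence

The nonlocal term in (3) is of second order at every scale. For this reason we work with global maxima throughout the next proof.

**Proposition 6.1:** Let $u$ be a subsolution and $v$ a supersolution of (3), both of quadratic growth. Suppose that $u\le V+o(|x|^2)$ and $v\ge V-o(|x|^2)$ uniformly in $t$, and that $u(T,\cdot)\le v(T,\cdot)$. Then $u\le v$.

*Proof:* Suppose $u>v$ somewhere. For a large $\lambda$, depending only on the data, let
$$\psi(t,x,y)\doteq e^{\lambda(T-t)}\big[\varepsilon^{-1}|x-y|^2+\eta(1+|x|^2+|y|^2)\big].$$
Fix $\eta$ so small that $u(t,x)-v(t,x)-\psi(t,x,x)>0$ somewhere. By (1), there is $h>0$ such that
$$u(t',x)-v(t'',y)\le C_\eta(1+|x-y|^2)+\tfrac\eta2(|x|^2+|y|^2)\qquad\text{if }|t'-t''|\le2h.\tag{22}$$
For small $\varepsilon\le\eta$, the function $u(t,x)-v(t,y)-\psi$ therefore has a positive maximum at some $(\hat t,\hat x,\hat y)$. These points stay bounded as $\varepsilon\to0$, and $|\hat x-\hat y|\to0$. By semicontinuity and the terminal inequality, $\hat t<T$ for small $\varepsilon$.

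Fix such an $\varepsilon$, and decrease $h$ so that $\hat t+h<T$. We make the maximum strict by using
$$\psi'\doteq\psi+|t-\hat t|^2+\eta(|x-\hat x|^2+|y-\hat y|^2).$$

Restrict $u$ and $v$ to $|t-\hat t|\le h$. Let $u^j$ and $v_j$ be their sup- and inf-convolutions in time and space, with kernel $j|\cdot|^2$. By (22), for large $j$ the function $u^j-v_j-\psi'$ tends to $-\infty$ quadratically in $(x,y)$, uniformly in $j$ and in $|t-\hat t|\le h$. Its maximizers converge to $(\hat t,\hat x,\hat y)$.

We use the results of Alexandrov and Jensen [5, Theorem A.2 and Lemma A.3]. A semiconvex function is twice differentiable almost everywhere. Near a strict maximum, the maximizers of its small linear perturbations form a set of positive measure. Hence there are functions $\psi_j$, differing from $\psi'$ by quadratic polynomials with coefficients tending to zero, with the following property. The function $u^j(t,x)-v_j(t,y)-\psi_j$ has a global maximum on the strip, at a point $(t,x,y)$ tending to $(\hat t,\hat x,\hat y)$, where both $u^j$ and $v_j$ are twice differentiable.

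Let $(t',x')$ and $(t'',y')$ attain the two convolutions there. They converge to $(\hat t,\hat x)$ and $(\hat t,\hat y)$. The derivatives of $u^j$ give a superjet $(\alpha,p,X)$ of $u$ at $(t',x')$, and those of $v_j$ give a subjet $(\alpha',p',X')$ of $v$ at $(t'',y')$. With $Z\doteq D^2_{(x,y)}\psi_j$,
$$\alpha-\alpha'=\partial_t\psi_j,\quad p=D_x\psi_j,\quad p'=-D_y\psi_j,\quad\operatorname{diag}(X,-X')\preceq Z.\tag{23}$$

Let $(a,P,R')$ be admissible for $v$, with nonpositive residual. Write
$$\Gamma=\sigma(x',a)(I-P),\qquad\Gamma'=\sigma(y',a)(I-P),\qquad\Sigma=\begin{pmatrix}\sigma(x',a)\\ \sigma(y',a)\end{pmatrix},$$
and set $R\doteq R'+(I-P)\Sigma^TZ\Sigma(I-P)$. For every $z$,
$$u(t',x'+\Gamma z)-u(t',x')\le u^j(t,x+\Gamma z)-u^j(t,x),$$
which, since the maximum is global,
$$\le v_j(t,y+\Gamma'z)-v_j(t,y)+\psi_j(t,x+\Gamma z,y+\Gamma'z)-\psi_j(t,x,y).$$
The increment of $v_j$ is at most $v(t'',y'+\Gamma'z)-v(t'',y')$, and $\psi_j$ is quadratic in $(x,y)$. By (4) and (23), the right side is therefore at most $p\cdot\Gamma z+\frac12z^TRz$. The same relations give $R\succeq\Gamma^TX\Gamma$. Thus $(a,P,R)$ is admissible for $u$, and its residual is nonnegative.

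Subtracting the two residuals, we find
$$0\le\partial_t\psi_j+f(x',a)\cdot D_x\psi_j+f(y',a)\cdot D_y\psi_j+l(x',a)-l(y',a)+\tfrac12\operatorname{tr}(\Sigma^TZ\Sigma).$$
Let $j\to\infty$. Using (A2) and $\varepsilon\le\eta$, we get $0\le(C-\lambda)\psi(\hat t,\hat x,\hat y)$, where $C$ does not depend on $\lambda$, $\eta$ or $\varepsilon$. This is false for $\lambda>C$. ∎

*Proof of Theorem 2.1:* Define $U_d$ by (15). Suppose first that $d\ge\max\operatorname{rank}\sigma$, which includes the case $d=n$. For each $(x,a)$, we can choose $P$ with $\sigma P=\sigma$, and take $R=0$. The HJB equation then shows that $V$ is a supersolution of (3). (As usual, its viscosity inequalities extend to $t=0$.) Propositions 5.1 and 6.1, with (16), give $U_d=V$. In this case $U_d$ is a solution, and part 2 follows from $v_k\ge V^N(t_k,\cdot)$.

Next let $d<n$, and let $v^N$ be as in part 2. Take its minimum with a one-term scheme from Lemma 2.3(1), and regularize by Lemma 2.3(3). By Proposition 4.1, the lower limit $w^\Lambda$ of the resulting schemes is a supersolution. Comparison gives
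$$U_d\le w^\Lambda\le v_*+C\Lambda^{-1}(1+|x|^2).\tag{24}$$
Letting $\Lambda\to\infty$ proves part 2.

For part 3, we may decrease $K_N$ so that also $K_N/N^{(d+1)/2}\to0$. By the Lindelöf property, the infimum (15) of upper semicontinuous functions is the infimum of a countable subfamily. For each $N$, take the minimum of the first $j_N$ corresponding schemes, where $j_N\to\infty$ so slowly that at most $K_N$ terms are used. The resulting sequence has $v^*\le U_d$, while $v_*\ge U_d$ by part 2. Hence $U_d$ is continuous and the convergence is locally uniform.

For $d<n$ and this sequence, (24) shows that $w^\Lambda\to U_d$ locally uniformly. Each subjet of $U_d$ is therefore a limit of subjets of the $w^\Lambda$ at nearby points. In the associated triples, $R$ is bounded below by (4), and $\operatorname{tr}R$ is bounded above because $\mathcal G\le0$. A convergent subsequence gives an admissible triple for $U_d$ with $\mathcal G\le0$. Thus $U_d$ is a solution, and uniqueness follows from Proposition 6.1.

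Lastly, part 3 gives the upper bound for $U^{N,K_N}$. The lower bound follows by applying part 2 to schemes that are nearly optimal along an arbitrary convergent sequence of points. ∎

## VII. Critical Dimension and Examples

Let $d^*\doteq\min\{d\mid U_d=V\}$. By Theorem 2.1, schemes converging locally uniformly to $V$ exist if $K_N/N^{d^*/2}\to\infty$. If $d^*\ge1$, none exist when $K_N/N^{d^*/2}\to0$. In the nondegenerate case, $d^*$ can be read from $V$.

**Corollary 7.1:** In addition to (A1)–(A4), suppose that each $\sigma(x,a)$ is an invertible $n\times n$ matrix and that $V\in C^{1,2}([0,T)\times\mathbb R^n)$. Then $U_d=V$ if and only if, for every $t<T$ and every $x$, there is an $(n-d)$-dimensional affine subspace through $x$ on which $V(t,\cdot)$ does not exceed its second-order Taylor polynomial at $x$. In particular, schemes with $o(\sqrt N)$ terms can converge locally uniformly to $V$ only if $V(t,\cdot)$ is quadratic for every $t<T$.

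*Proof:* Suppose such subspaces exist. Choose $a$ minimizing $\mathcal H$, choose $P$ so that $\sigma(\ker P)$ is the direction of the subspace, and put $R=\Gamma^TD^2V\,\Gamma$. This shows that $V$ is a supersolution of (3), and so $U_d=V$.

Conversely, suppose $U_d=V$. At the classical jet of $V$, the HJB equation gives
$$0\ge\mathcal G\ge\tfrac12\operatorname{tr}(R-\Gamma^TD^2V\,\Gamma)$$
for some admissible triple. By (4), $R=\Gamma^TD^2V\,\Gamma$, and the range of $\Gamma$ contains the required direction.

When $d=0$, the inequality passes to every mollification of $V(t,\cdot)$, and forces its third derivatives to vanish. ∎

In the two examples below, $f=0$, $l=0$ and $\sigma=I$, and we write $\tau=T-t$.

**Example 7.2 (all limits are distinct):** Let $\Psi(x)=\min_{|z|=1}\frac12|x-z|^2$, so that (A4)(a) holds. Then
$$U_d(t,x)=\tfrac12(|x|^2+1+n\tau)-\sqrt{|x|^2+d\tau},\qquad0\le d<n,\tag{25}$$
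$$V(t,x)=\tfrac12(|x|^2+1+n\tau)-\mathbf E|x+B_\tau|.$$

To verify (25), let $w=-\sqrt{|x|^2+d\tau}$. Letting $|z|\to\infty$ in (4) forces $R\succeq I-P$, and $R=I-P$ gives a majorant because $w$ is concave in $x$. Equation (3) thus reduces to
$$\partial_tw+\tfrac12\min_{P\in\mathcal P_d}\operatorname{tr}(PD^2w)=0.$$
The least eigenvalue of $D^2w$ is $-1/|w|$, with multiplicity at least $n-1$, while $\partial_tw=d/(2|w|)$. So the equation holds. The only nonsmooth points with $t<T$ occur when $d=0$ and $x=0$. There are no subjets at those points, and for superjets we have $\alpha\ge-n/2$ and $R\succeq I$, so that $\mathcal G\ge0$. Uniqueness now gives (25).

Since $\mathbf E|B_T|>\sqrt{(n-1)T}$, the $n+1$ limits are distinct at $(t,x)=(0,0)$. In particular, $d^*=n$, and no choice of $o(N^{n/2})$ quadratics per step gives a convergent scheme.

**Example 7.3 (the rank of the noise need not be critical):** Let $\Psi(x)=|x|$, so that (A4)(b) holds. Then
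$$U_0(t,x)=\sqrt{|x|^2+n\tau},\qquad U_1=V.$$

For the first formula, denote the proposed value at $(t,x)$ by $s$. The quadratic $y\mapsto(|y|^2+n\tau)/(2s)+s/2$ is a majorant, and it touches on the whole sphere $|y|=|x|$. This forces $R\succeq I/s$ in (4). At $x=0$, the same bound follows from the Hessian. Hence $\mathcal N=n/(2s)=-\partial_ts$, as required. For $n=1$, this is Scarf's bound [14].

For the second formula, note that $|x|$ is a positive multiple of $\int_0^\infty(1-e^{-r|x|^2})r^{-3/2}\,dr$. Convolving with a Gaussian shows that $V(t,\cdot)$ is a concave function of $|x|^2$. It therefore lies below its Taylor polynomial on each hyperplane $x+x^\perp$, and on the whole space when $x=0$. Corollary 7.1 gives $U_1=V$. Thus any $K_N\gg\sqrt N$ suffices, in every fixed dimension, although the noise has rank $n$.

We close with the limitations of these results. When $K_N\asymp N^{d/2}$ with $d\ge1$, Theorem 2.1 places all limits of $U^{N,K_N}$ between $U_d$ and $U_{d-1}$, but does not identify them. Problems with both state-dependent noise and quadratically growing costs are excluded by (A4). The lower bound applies to every pruning rule for the method of [9]. The matching construction in Section V uses refitted quadratics and is an existence argument. We do not claim that discarding terms alone attains $U_d$, or that the optimal expansions can be found efficiently.

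## References

[1] M. Akian and E. Fodjo, *From a monotone probabilistic scheme to a probabilistic max-plus algorithm for solving Hamilton-Jacobi-Bellman equations*, arXiv:1709.09049.

[2] J. Azzam and R. Schul, *Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps*, Geom. Funct. Anal., 22 (2012), 1062–1123.

[3] G. Barles and P.E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991), 271–283.

[4] M. Braverman, S. Garg and O. Zamir, *Tight space complexity of the coin problem*, Proc. 62nd IEEE FOCS (2021); ECCC TR21-083.

[5] M.G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), 1–67.

[6] J.R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., 95 (1985), 21–31.

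[7] S. Gaubert, W.M. McEneaney and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, Proc. 50th IEEE CDC-ECC (2011); arXiv:1109.5241.

[8] P.W. Jones, *Lipschitz and bi-Lipschitz functions*, Rev. Mat. Iberoamericana, 4 (1988), 115–121.

[9] H. Kaise and W.M. McEneaney, *Idempotent expansions for continuous-time stochastic control*, conference version, to which our citations refer; journal version in SIAM J. Control Optim., 54 (2016).

[10] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), 257–266.

[11] W.M. McEneaney, *A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs*, SIAM J. Control Optim., 46 (2007), 1239–1276.

[12] W.M. McEneaney, H. Kaise and S.H. Han, *Idempotent method for continuous-time stochastic control and complexity attenuation*, Proc. 18th IFAC World Congress (2011).

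[13] Z. Qu, *Contraction of Riccati flows applied to the convergence analysis of a max-plus curse of dimensionality free method*, SIAM J. Control Optim., 52 (2014); arXiv:1301.4777.

[14] H. Scarf, *A min-max solution of an inventory problem*, in Studies in the Mathematical Theory of Inventory and Production, Stanford University Press (1958), 201–209.
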